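# Sharp lower bounds for the proximal step of the hybrid Bregman alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid Bregman alternating direction method of multipliers of Tu, Zhang, Gao and Feng treats the concave part of a difference-of-convex objective by a subgradient step or by a proximal step. Its convergence theorem imposes the Kurdyka–Łojasiewicz (KL) property on a potential that depends on the decomposition. We show that, for the proximal step, this hypothesis cannot be moved to the augmented Lagrangian, even for convex problems. For all positive penalty and proximal parameters, a convex quadratic on $\mathbb R^4$ has a decomposition into strongly convex differentiable functions for which some bounded run accumulates on a whole circle. More generally, suppose that the augmented Lagrangian has KL exponent $\theta\in[1/2,1)$ and that the gradient of the concave part is locally $\gamma$-Hölder, $0<\gamma<1$. Under the method's standing assumptions, bounded runs with the proximal step have potential gap $O(k^{-\gamma/(2\theta-\gamma)})$, and they converge if $\gamma>\theta$. For every such $(\theta,\gamma)$ we construct a convex problem, in a suitable finite dimension, with a run that attains this rate and does not converge if $\gamma\le\theta$. On the same instances the subgradient step converges from every initial point, with objective error $o(1/k)$.

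**Keywords** Difference-of-convex problems · Alternating direction method of multipliers · Double-proximal algorithm · Kurdyka–Łojasiewicz exponent · Lower bounds

## 1 Introduction

We consider the linearly constrained difference-of-convex (DC) problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\qquad f=f_1-f_2,\tag{1}$$

where $f_1,f_2:\mathbb R^{n_1}\to\mathbb R$ and $g:\mathbb R^{n_2}\to\mathbb R$ are convex, $g$ is smooth, $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$ and $b\in\mathbb R^m$.

Most DC methods linearize $f_2$ at the current iterate. This *subgradient step* is used in the DC algorithm (DCA), in the proximal DCA with extrapolation [18], and in the alternating direction method of multipliers (ADMM) of Sun et al. [14]. Convergence of the whole sequence is usually derived from a Kurdyka–Łojasiewicz (KL) inequality together with a Lipschitz gradient of one component; see [10,13,14,18]. Liu, Pong and Takeda [12] removed the smoothness assumption by placing the KL property on a potential that contains the conjugate $f_2^*$. They also showed that the KL exponent $1/2$ passes from the potential of [18] to theirs when $f_2$ is suitably smooth.

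Banert and Boţ [6] replaced the linearization by a *proximal step* on $f_2^*$. Tu, Zhang, Gao and Feng [17] combined both options in a hybrid Bregman ADMM for (1), motivating the proximal step by the better rates that proximal methods enjoy in convex optimization. Their Theorem 2 gives convergence of bounded runs with no smoothness of $f_2$, again under the KL property of a potential containing $f_2^*$.

That hypothesis concerns the pair $(f_1,f_2)$, whereas the augmented Lagrangian depends only on the problem. Two questions follow. Does the theorem survive if the KL property is assumed only for the augmented Lagrangian? And is the proximal step at least as good as the subgradient step when the objective is convex?

We answer both questions in the negative and determine the exact loss. Let the augmented Lagrangian have KL exponent $\theta\in[1/2,1)$, and let $\nabla f_2$ be $\gamma$-Hölder on bounded sets, $0<\gamma<1$. Under the standing assumptions of [17], bounded runs with the proximal step have potential gap $O(k^{-\gamma/(2\theta-\gamma)})$, and they converge at an explicit rate if $\gamma>\theta$ (Theorem 1). Our main result, Theorem 2, shows that both rates and the condition $\gamma>\theta$ are sharp, already for convex objectives.

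In particular, on a convex quadratic the proximal step can fail to converge, and in sufficiently high dimension its objective error can decay more slowly than any prescribed negative power of $k$. The subgradient step converges on all of these instances with error $o(1/k)$. The examples allow any penalty parameter, any positive proximal parameter, and constant extrapolation with a Euclidean kernel. The decomposition and the initial point depend on these parameters.

To our knowledge, such lower bounds were not known for the proximal step. The worst-case examples in [1,9] concern the DCA. Spirals are a classical source of nonconvergent descent trajectories [2], and counterexamples for other methods appear in [7,11,15]. Here the objective is a fixed convex function, and the spiral is carried entirely by a term that cancels in $f_1-f_2$. We use the familiar approach of prescribing the iterates and then interpolating [16], with the Hölder interpolation condition of Azagra and Mudarra [5].

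## 2 Preliminaries

All norms are Euclidean unless indicated. For a convex function $h$, we write $h^*$ for its conjugate and, if $h$ is differentiable,

$$B_h(x,w)=h(x)-h(w)-\langle\nabla h(w),x-w\rangle .$$

We write $h\in C^{1,\gamma}$ if $\nabla h$ exists and is $\gamma$-Hölder on bounded sets. The letters $c,C$ denote positive constants that do not depend on iteration indices. The notation $a_k\asymp a_k'$ means $ca_k'\le a_k\le Ca_k'$ for large $k$.

With $\omega=(x,y,\lambda)$, the augmented Lagrangian of (1) is

$$L_\beta(\omega)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle+\tfrac\beta2\|Ax+By-b\|^2 .$$

In this paper $f_2$ is differentiable, so the limiting subdifferential of $f$ is $\partial f_1-\nabla f_2$. A point $\bar\omega$ is *critical* if $0\in\partial L_\beta(\bar\omega)$.

**Definition 1** Let $\theta\in[1/2,1]$. We say that $L_\beta$ *has exponent* $\theta$ if every critical point $\bar\omega$ has a neighborhood on which, for some $C$,

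$$\max\{L_\beta(\omega)-L_\beta(\bar\omega),0\}^\theta\le C\operatorname{dist}(0,\partial L_\beta(\omega)).\tag{2}$$

For $\theta<1$ this is the usual KL exponent. We include $\theta=1$ because it holds whenever $f$ is convex. Indeed, $L_\beta(\cdot,\cdot,\lambda)$ is then convex and $L_\beta(\bar x,\bar y,\lambda)=L_\beta(\bar\omega)$, so

$$L_\beta(\omega)-L_\beta(\bar\omega)\le\|\omega-\bar\omega\|\operatorname{dist}(0,\partial L_\beta(\omega)).$$

The next lemma is a form of the convex extension theorem of [5]. We include a short proof.

**Lemma 1** *Let $\gamma\in(0,1)$ and $p=1+1/\gamma$. Let $(P_i,V_i,\zeta_i)$ be a bounded family in $\mathbb R^d\times\mathbb R\times\mathbb R^d$ such that*

$$V_j-V_i-\langle\zeta_i,P_j-P_i\rangle\ge c\|\zeta_j-\zeta_i\|^p\quad\text{for all } i,j.\tag{3}$$

*Then there is a convex $h\in C^{1,\gamma}$ on $\mathbb R^d$ with $\nabla h(P_i)=\zeta_i$ for all $i$.*

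*Proof* The function

$$F(\xi)=\sup_j\{\langle P_j,\xi\rangle-V_j+c\|\xi-\zeta_j\|^p\}$$

is finite, convex and supercoercive. By (3), the supremum at $\xi=\zeta_i$ is attained at $j=i$. Hence $P_i\in\partial F(\zeta_i)$.

Since $p\ge2$, Clarkson's inequality applied to each term gives

$$F\big(\tfrac{\xi+\xi'}2\big)\le\tfrac12F(\xi)+\tfrac12F(\xi')-c2^{-p}\|\xi-\xi'\|^p .$$

Let $x\in\partial F(\xi)$ and $x'\in\partial F(\xi')$. Bounding the left side from below by the average of the two subgradient inequalities, we obtain

$$\langle x-x',\xi-\xi'\rangle\ge c2^{2-p}\|\xi-\xi'\|^p.$$

Thus $\|\xi-\xi'\|\le C\|x-x'\|^\gamma$. The function $h=F^*$ is finite and convex, and $\partial h=(\partial F)^{-1}$, so it has the required properties. □

Our iterates will follow curves that do not return too close to their past.

**Definition 2** Let $\nu>0$. A $C^3$ curve $\Gamma:[1,\infty)\to\mathbb R^n$ is *$\nu$-separated* if it has unit speed, $\Gamma,\Gamma'',\Gamma'''$ are bounded, $\Gamma(s)$ has no limit as $s\to\infty$, and

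$$\|\Gamma(s')-\Gamma(s)\|\ge c\min\{s'-s,\ s^{-\nu}\}\quad\text{for }1\le s\le s'.\tag{4}$$

**Lemma 2** *There is a $2$-separated curve in $\mathbb R^2$ whose limit set is the unit circle. For every $\nu>0$ there is a $\nu$-separated curve in some $\mathbb R^n$.*

The proof is in the Appendix.

## 3 The hybrid Bregman ADMM and the main results

We first recall the setting of [17].

**Assumption 1**

(a) $f_1,f_2,g$ and the kernels $\phi,\psi$ are finite convex functions.

(b) $\nabla g,\nabla\phi,\nabla\psi$ are Lipschitz with constants $L_g,L_\phi,L_\psi$.

(c) There is $\eta_0>0$ with $\|B^T\lambda\|^2\ge\eta_0\|\lambda\|^2$ for all $\lambda$.

**Algorithm 1** ([17]) Choose $\beta>0$, $r\ge0$, $\alpha_k\in[0,\alpha_{\max}]$ and $(\xi_0,x_0,y_0,\lambda_0)$, and put $x_{-1}=x_0$. For $k\ge0$, set $\hat x_k=x_k+\alpha_k(x_k-x_{k-1})$ and

$$\begin{aligned}
\xi_{k+1}&=\arg\min_\xi\ f_2^*(\xi)-\langle x_k,\xi\rangle+\tfrac r2\|\xi-\xi_k\|^2,\\
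x_{k+1}&=\arg\min_x\ f_1(x)-\langle\xi_{k+1}+A^T\lambda_k,x\rangle+\tfrac\beta2\|Ax+By_k-b\|^2+B_\phi(x,\hat x_k),\\
y_{k+1}&=\arg\min_y\ g(y)-\langle B^T\lambda_k,y\rangle+\tfrac\beta2\|Ax_{k+1}+By-b\|^2+B_\psi(y,y_k),\\
\lambda_{k+1}&=\lambda_k-\beta(Ax_{k+1}+By_{k+1}-b).
\end{aligned}\tag{5}$$

The choice $r=0$ is the subgradient step, and $r>0$ is the proximal step.

Let $\sigma_1$, $\sigma_2$ and $\upsilon_\psi$ be the moduli of strong convexity of the $x$-subproblem, the $y$-subproblem and $\psi$. Put $\eta_2=2L_\psi^2/\eta_0$. Put $\eta_1=2(L_g+L_\psi)^2/\eta_0$ if $L_\psi\ne0$, and $\eta_1=L_g^2/\eta_0$ otherwise. The parameter condition of [17] is

$$b_1:=\frac{\sigma_2+\upsilon_\psi}2-\frac{\eta_1+\eta_2}\beta>0,\qquad b_2:=\frac{\sigma_1-L_\phi\alpha_{\max}^2}2>0.\tag{6}$$

With $\omega_k=(x_k,y_k,\lambda_k)$, the potential $\Theta$ of [17] takes the values

$$\Theta_k=L_\beta(\omega_k)+\big[f_2(x_k)+f_2^*(\xi_k)-\langle\xi_k,x_k\rangle\big]+\frac{\sigma_1}2\|x_k-x_{k-1}\|^2+\frac{\eta_2}\beta\|y_k-y_{k-1}\|^2.\tag{7}$$

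**Proposition 1** ([17, Proposition 3 and (15)]) *Under Assumption 1, for $k\ge1$,*

$$\Theta_k-\Theta_{k+1}\ge b_1\|y_{k+1}-y_k\|^2+b_2\|x_k-x_{k-1}\|^2+r\|\xi_{k+1}-\xi_k\|^2,$$

$$\|\lambda_{k+1}-\lambda_k\|^2\le\eta_1\|y_{k+1}-y_k\|^2+\eta_2\|y_k-y_{k-1}\|^2 .$$

Our upper bound makes no KL assumption on $\Theta$.

**Theorem 1** *Suppose that Assumption 1 and (6) hold, $r>0$, $f_2\in C^{1,\gamma}$ with $\gamma\in(0,1)$, and $L_\beta$ has exponent $\theta\in[1/2,1]$. Let $\{\omega_k\}$ be bounded. Then all its cluster points are critical, $L_\beta$ takes the same value $\Lambda$ at them, and*

$$L_\beta(\omega_k)-\Lambda\le\Theta_k-\Lambda=O\big(k^{-\gamma/(2\theta-\gamma)}\big).\tag{8}$$

*If $\gamma>\theta$, then $\{\omega_k\}$ has finite length, and its limit $\omega^*$ satisfies*

$$\|\omega_k-\omega^*\|=O\big(k^{-(\gamma-\theta)/(2\theta-\gamma)}\big).\tag{9}$$

The lower bounds need only the simplest instance of (1),

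$$\min_{x,y}\ f_1(x)-f_2(x)\quad\text{s.t.}\quad x-y=0,\tag{10}$$

with the parameters

$$\beta>0,\qquad\psi=0,\qquad\phi=\tfrac\mu2\|\cdot\|^2\ \ (\mu\ge0),\qquad\alpha_k\equiv\alpha=\alpha_{\max}\in[0,1].\tag{11}$$

Here $\eta_1=\eta_2=0$, $\sigma_1\ge\beta+\mu$ and $\sigma_2=\beta$, so Assumption 1 and (6) hold. The last two updates in (5) give $y_{k+1}=x_{k+1}-\lambda_k/\beta$ and $\lambda_{k+1}=0$. Therefore, for $k\ge2$, and also for $k=1$ if $\lambda_0=0$, we have $L_\beta(\omega_k)=f(x_k)$ and the first two updates are equivalent to

$$\xi_{k+1}=\nabla f_2\big(x_k-r(\xi_{k+1}-\xi_k)\big),\tag{12}$$

$$\xi_{k+1}-(\beta+\mu)(x_{k+1}-x_k)+\mu\alpha(x_k-x_{k-1})\in\partial f_1(x_{k+1}).\tag{13}$$

**Theorem 2** *Fix $\theta\in[1/2,1)$, $\gamma\in(0,1)$, $r>0$ and parameters (11), and let $q=1/(1-\theta)$. There exist an integer $n=n(\theta,\gamma)$, equal to $2$ if $\gamma\ge\theta$, a strongly convex $f_2\in C^{1,\gamma}$ on $\mathbb R^n\times\mathbb R^n$, and an initial point with the following properties. For problem (10) with*

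$$f(z,u)=\tfrac1q\|u\|^q,\qquad f_1=f+f_2,$$

*all hypotheses of Theorem 1 hold, $\Lambda=0$, and:*

(i) *$L_\beta(\omega_k)=f(x_k)\asymp k^{-\gamma/(2\theta-\gamma)}$.*

(ii) *If $\gamma>\theta$, then $\|x_k-x^*\|\asymp k^{-(\gamma-\theta)/(2\theta-\gamma)}$, where $x^*=\lim x_k$.*

(iii) *If $\gamma\le\theta$, then $\{x_k\}$ does not converge. If $\gamma=\theta$, its cluster points form a circle.*

For comparison we record the behavior of the subgradient step. The proof, given in the Appendix, combines the classical arguments of Chen and Teboulle [8] and Alvarez [3].

**Proposition 2** *Consider (10)–(11) with $r=0$. Let $f_2$ be differentiable, and let $f$ be convex and attain its minimum. Then, from every initial point, $\{x_k\}$ converges to a minimizer and $f(x_k)-\min f=o(1/k)$.*

**Corollary 1** *Consider (10)–(11) with $r>0$, $f$ convex and $f_2\in C^{1,\gamma}$, $\gamma\in(0,1)$. Every bounded run satisfies*

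$$f(x_k)-\min f=O\big(k^{-\gamma/(2-\gamma)}\big).$$

*No larger exponent is valid for all such problems in all finite dimensions.*

*Proof* Critical points of $L_\beta$ give minimizers of $f$, so the bound is (8) with $\theta=1$. For sharpness, apply Theorem 2 (i) with $\theta$ close to $1$. □

**Remark 1** (i) For $\theta=\gamma=1/2$, Theorem 2 gives a bounded nonconvergent run for $f(z,u)=\frac12\|u\|^2$ on $\mathbb R^4$. Here $L_\beta$ is a quadratic polynomial. Hence the KL hypothesis on $\Theta$ in [17, Theorem 2] cannot be replaced by one on $L_\beta$.

(ii) For $\mu=0$, the recursion (12)–(13) is the double-proximal algorithm of [6] with the identity operator, no smooth term, and step sizes $1/\beta$ and $1/r$. The lower bounds therefore apply to that algorithm for all constant step sizes.

(iii) These are worst-case statements. We make no claim about generic initial points or strongly convex objectives. For $\gamma<\theta$, we do not determine the smallest dimension in which (8) is attained.

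## 4 Convergence analysis

In this section the hypotheses of Theorem 1 are in force. The argument follows the scheme of Attouch and Bolte [4]. By the Fenchel–Young inequality, $\Theta_k\ge L_\beta(\omega_k)$, and the right side is bounded. By Proposition 1, $\Theta_k$ decreases to a finite limit $\Lambda$. For $k\ge3$ put $S_k=\Theta_{k-2}-\Theta_{k+1}$, so that $S_k\to0$.

**Lemma 3** *For large $k$,*

$$\|\omega_k-\omega_{k-1}\|\le CS_k^{1/2},\qquad \operatorname{dist}(0,\partial L_\beta(\omega_k))\le CS_k^{\gamma/2},\qquad 0\le\Theta_k-L_\beta(\omega_k)\le CS_k^{(1+\gamma)/2}.$$

*Proof* Apply Proposition 1 at $k-2$, $k-1$ and $k$. It shows that $\omega_k-\omega_{k-1}$, $x_{k-1}-x_{k-2}$ and $\xi_k-\xi_{k-1}$ are $O(S_k^{1/2})$.

The optimality condition for $\xi_k$ reads $\xi_k=\nabla f_2(w_k)$, where $w_k=x_{k-1}-r(\xi_k-\xi_{k-1})$. Since $\|x_k-w_k\|\le CS_k^{1/2}$ and both sequences are bounded,

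$$\|\xi_k-\nabla f_2(x_k)\|\le CS_k^{\gamma/2},\qquad B_{f_2}(x_k,w_k)\le CS_k^{(1+\gamma)/2}.$$

The bracket in (7) equals $B_{f_2}(x_k,w_k)$, which proves the third estimate.

By the optimality conditions for $x_k$ and $y_k$, the set $\partial L_\beta(\omega_k)$ contains

$$\begin{pmatrix}\xi_k-\nabla f_2(x_k)-A^T(\lambda_k-\lambda_{k-1})+\beta A^TB(y_k-y_{k-1})-\nabla\phi(x_k)+\nabla\phi(\hat x_{k-1})\\ -B^T(\lambda_k-\lambda_{k-1})-\nabla\psi(y_k)+\nabla\psi(y_{k-1})\\ (\lambda_k-\lambda_{k-1})/\beta\end{pmatrix}.$$

This vector is $O(S_k^{\gamma/2})$, which proves the second estimate. □

*Proof of Theorem 1* By Lemma 3, the continuity of $L_\beta$ and the closedness of the graph of $\partial L_\beta$, every cluster point is critical and has value $\Lambda$. Cover the compact cluster set by finitely many neighborhoods on which (2) holds.

Put $E_k=\Theta_k-\Lambda$ and $\kappa=2\theta/\gamma>1$. Since $1/\kappa\le\gamma\le(1+\gamma)/2$, inequality (2) and Lemma 3 give, for large $k$,

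$$E_k\le CS_k^{\gamma/(2\theta)}+CS_k^{(1+\gamma)/2}\le CS_k^{1/\kappa}.$$

Thus $a_j=E_{3j}$ satisfies $a_{j+1}^\kappa\le C(a_j-a_{j+1})$ for large $j$. We may assume that all $a_j$ are positive, since otherwise (8) is trivial. If $a_{j+1}\ge a_j/2$, then

$$a_{j+1}^{1-\kappa}-a_j^{1-\kappa}\ge(\kappa-1)(a_j-a_{j+1})a_j^{-\kappa}\ge c.$$

Otherwise this difference is at least $(2^{\kappa-1}-1)a_j^{1-\kappa}\ge c$. Summing and using monotonicity gives $E_k=O(k^{-1/(\kappa-1)})$, which is (8).

By Lemma 3 and the Cauchy–Schwarz inequality,

$$\sum_{k=\ell+1}^{2\ell}\|\omega_k-\omega_{k-1}\|\le C(\ell E_{\ell-1})^{1/2}\le C\ell^{-(\gamma-\theta)/(2\theta-\gamma)}.$$

If $\gamma>\theta$, summing over $\ell,2\ell,4\ell,\dots$ proves finite length and (9). □

## 5 Worst-case examples

We now prove Theorem 2. By (12), the proximal step evaluates $\nabla f_2$ at a point displaced from $x_k$. We let $x_k$ move almost along a level set of $f$, with steps of length about $\delta$, and keep the displaced point on the uphill side at a distance of order $\delta$. Across this gap $\nabla f_2$ may change by order $\delta^\gamma$. That is enough to cancel a gradient of $f$ much larger than the step.

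### 5.1 The trajectory

Put

$$a=\frac{\theta}{2\theta-\gamma}>\frac12,\qquad M=2+5r+\beta+\mu(1-\alpha).$$

Note that $(2a-1)\theta=a\gamma$, and that $a-1=(\gamma-\theta)/(2\theta-\gamma)$. For $t\ge1$ define

$$\delta(t)=t^{-a},\qquad s(t)=1+\int_1^t\delta,\qquad\varepsilon(t)=\frac1t+\delta(t),$$

$$\rho(t)=\Big(\frac{qM}{2a-1}\,t^{1-2a}\Big)^{1/q},\qquad G(t)=\rho(t)^{q-1}.$$

A subscript $k$ on a function of $t$ denotes its value at $t=k$. The functions $\delta,\varepsilon,\rho,G$ decrease to zero, and

$$G\rho'=-M\delta^2,\qquad G\asymp\delta^\gamma,\qquad\delta=o(G),\qquad G=O(\rho),\qquad\rho\varepsilon=o(\delta).\tag{14}$$

The first identity follows by differentiating $\rho^q/q$. The next three relations follow from $(q-1)/q=\theta$, $\gamma<1$ and $q\ge2$, respectively. For the last, note that $\rho\delta=o(\delta)$ and $\rho/t\asymp|\rho'|=M\delta^2/G=o(\delta)$. In particular, $G\varepsilon=o(\delta)$.

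Using Lemma 2, choose a $\nu$-separated curve $\Gamma$ in $\mathbb R^n$ such that

$$G(t)=o\big(s(t)^{-\nu}\big).\tag{15}$$

If $\gamma\ge\theta$, then $s(t)=O(\log t)$, and we take the planar curve. If $\gamma<\theta$, then $s(t)\asymp t^{1-a}$, and any $\nu<a\gamma/(1-a)$ will do.

Define

$$\tau(t)=\Gamma'(s(t)),\qquad U(t)=\rho(t)\tau(t),\qquad W(t)=\big(\Gamma(s(t)),U(t)\big).$$

We have $\|\tau\|=1$, $\tau'=O(\delta)$ and $\tau''=O(\delta\varepsilon)$. Hence $U'=O(\rho\varepsilon)$ and $U''=O(\rho\varepsilon^2)$. By (14),

$$W'=(\delta\tau,U'),\qquad U'=o(\delta),\qquad\langle\tau,U'\rangle=\rho',\qquad W''=O(\delta\varepsilon).\tag{16}$$

Let

$$H=\begin{pmatrix}2I&-I\\-I&2I\end{pmatrix}\succeq I.$$

We prescribe the following sequences, which will be the iterates after a shift of the index:

$$w_k=W(k),\qquad\xi_k=Hw_k,\qquad v_k=(I+rH)(w_{k+1}-w_k),\qquad x_k=w_k+v_k.\tag{17}$$

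For $k\ge3$ we also put

$$e_k=\nabla f(x_k)+Hv_k+(\beta+\mu)(x_k-x_{k-1})-\mu\alpha(x_{k-1}-x_{k-2}).$$

By (17), $x_k-r(\xi_{k+1}-\xi_k)=w_{k+1}$. Consequently, (12) and (13) hold for $k\ge N$, with $f_1=f+f_2$, provided that

$$\nabla f_2(w_k)=Hw_k,\qquad\nabla f_2(x_k)=Hx_k-e_k\qquad(k\ge N).\tag{18}$$

It remains to find such an $f_2$. Put $p=1+1/\gamma$ and $K_k=\frac r2G_k\delta_k$.

**Lemma 4** *As $k\to\infty$,*

$$e_k=(0,G_k\tau_k)+O(\delta_k),\qquad\|e_k\|^p\asymp K_k,\tag{19}$$

$$\langle e_k,W'(k)\rangle=o(\delta_k^2),\qquad\langle e_k,v_k\rangle=-(2+o(1))K_k.\tag{20}$$

*Proof* By (16),

$$v_k=\delta_k\big((1+2r)\tau_k,\,-r\tau_k\big)+o(\delta_k),\qquad v_k-v_{k-1}=O(\delta_k\varepsilon_k).$$

Hence both $x_k-x_{k-1}$ and $x_{k-1}-x_{k-2}$ equal $\delta_k(\tau_k,0)+o(\delta_k)$. The first block of $Hv_k$ is $(2+5r)\delta_k\tau_k+o(\delta_k)$.

The first block of $\nabla f$ vanishes, and $\nabla f(w_k)=(0,G_k\tau_k)$. Since $q\ge2$, the map $\nabla f$ is Lipschitz on bounded sets. Therefore

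$$e_k=\big(M\delta_k\tau_k+o(\delta_k),\ G_k\tau_k+O(\delta_k)\big).$$

Together with $\delta_k=o(G_k)$ and $G_k^p\asymp G_k\delta_k$, this proves (19). By (16) and (14),

$$\langle e_k,W'(k)\rangle=M\delta_k^2+G_k\rho'(k)+o(\delta_k^2)=o(\delta_k^2).$$

Finally, $\langle e_k,v_k\rangle=-rG_k\delta_k+o(G_k\delta_k)+O(\delta_k^2)$, which completes (20). □

### 5.2 The concave part

Since $\Gamma$ has unit speed and bounded curvature, there is $\bar s\in(0,1]$ such that

$$\|\Gamma(s')-\Gamma(s)\|\ge\tfrac12|s'-s|\quad\text{whenever }|s'-s|\le\bar s.$$

For indices $k,l\ge N$, put $j=\min\{k,l\}$. Call the pair *near* if $|l-k|\le\bar s/\varepsilon_j$, and *far* otherwise. In the next two statements, $o(\cdot)$ refers to $N\to\infty$, uniformly over the pairs in question.

**Lemma 5** *Let $N$ be sufficiently large.*

(i) *For far pairs, $G_j=o(\|w_l-w_k\|)$.*

(ii) *For near pairs, with $D=|l-k|\delta_k$,*

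$$\|w_l-w_k\|\ge cD,\qquad\|x_l-x_k\|\ge cD,\qquad\|e_l-e_k\|\le CD,\tag{21}$$

$$|K_l-K_k|+|\langle e_k,w_l-w_k\rangle|+|\langle e_k,v_l-v_k\rangle|\le o(1)\,D^2.\tag{22}$$

*Proof* Note that $j+\bar s/\varepsilon_j\le2j$, and that each of $\delta,\varepsilon,G$ varies by a bounded factor on $[j,2j+1]$.

(i) For a far pair, $|s_l-s_k|\ge c\,\delta_j/\varepsilon_j$. By (4),

$$\|w_l-w_k\|\ge c\min\{\delta_j/\varepsilon_j,\ s_j^{-\nu}\}.$$

The assertion follows from $G\varepsilon=o(\delta)$ and (15).

(ii) The case $l=k$ is trivial, so let $l\ne k$. Then $\delta_k\le D$.

We have $cD\le|s_l-s_k|\le\delta_j|l-k|\le\bar s$, which gives the first bound in (21). By (16), $\|v_l-v_k\|\le C\varepsilon_kD$, which gives the second. The third follows from (19) and $(G\tau)'=O(G\varepsilon)=o(\delta)$.

For (22), the relation $(G\delta)'=O(G\delta\varepsilon)=o(\delta^2)$ yields $|K_l-K_k|\le o(1)D^2$. Taylor's formula, (16) and Lemma 4 give

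$$|\langle e_k,w_l-w_k\rangle|\le|l-k|\,o(\delta_k^2)+C(l-k)^2G_k\delta_k\varepsilon_k\le o(1)D^2.$$

Lastly, $|\langle e_k,v_l-v_k\rangle|\le CG_k\varepsilon_kD\le o(1)D^2$. □

Let $\mathcal T_N$ be the family consisting of the triples $(w_k,0,0)$ and $(x_k,K_k,-e_k)$ for $k\ge N$. Each triple lists a point, a correction to the value of a quadratic there, and a correction to its gradient.

**Proposition 3** *There are $N\ge3$ and $c>0$ such that any two triples $(P,K,J)$ and $(P',K',J')$ in $\mathcal T_N$ satisfy, with $\Delta=P'-P$,*

$$R:=K'-K-\langle J,\Delta\rangle+\tfrac18\|\Delta\|^2\ge c\|J'-J\|^p.\tag{23}$$

*Proof* Let $k$ and $l$ be the indices of the first and second triple. The family is bounded and $p\ge2$. Hence (23) holds whenever

$$R\ge\tfrac1{16}\|\Delta\|^2\quad\text{and}\quad\|J'-J\|\le C\|\Delta\|.\tag{24}$$

*Case 1: $P=w_k$.* Then $R\ge K'$. If $P'=w_l$, the right side of (23) is zero. If $P'=x_l$, then (23) follows from $K_l\asymp\|e_l\|^p$.

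*Case 2: $P=x_k$ and the pair is far.* Since $v_k$ and $v_l$ are $O(\delta_j)=o(G_j)$, Lemma 5 (i) gives $G_j=o(\|\Delta\|)$. Moreover, $K,K'=O(G_j^2)$ and $J,J'=O(G_j)$. Thus (24) holds for large $N$.

*Case 3: $P=x_k$, $P'=x_l$ and the pair is near.* Here

$$R=K_l-K_k+\langle e_k,w_l-w_k\rangle+\langle e_k,v_l-v_k\rangle+\tfrac18\|\Delta\|^2 ,$$

so (24) follows from (21) and (22) for large $N$.

*Case 4: $P=x_k$, $P'=w_l$ and the pair is near.* Now $\Delta=w_l-w_k-v_k$. By (20) and (22),

$$\begin{aligned}R&=-K_k-\langle e_k,v_k\rangle+\langle e_k,w_l-w_k\rangle+\tfrac18\|\Delta\|^2\\&\ge(1-o(1))K_k-o(1)D^2+\tfrac18\|\Delta\|^2 .\end{aligned}$$

By (21), $D^2\le C(\|\Delta\|^2+\delta_k^2)$. Also $\delta_k^2=o(K_k)$, because $r>0$ and $\delta=o(G)$. Hence $R\ge K_k/2\ge c\|e_k\|^p$ for large $N$. □

*Proof of Theorem 2* Fix $N$ as in Proposition 3, and put $H_0=H-\frac12I\succeq\frac12I$. To each triple $(P,K,J)\in\mathcal T_N$ assign

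$$V=\tfrac12\langle H_0P,P\rangle+K,\qquad\zeta=H_0P+J.$$

By (23), the boundedness of the family and $p\ge2$,

$$V'-V-\langle\zeta,\Delta\rangle\ge\tfrac18\|\Delta\|^2+R\ge c\big(\|\Delta\|^p+\|J'-J\|^p\big)\ge c'\|\zeta'-\zeta\|^p$$

for some $c'>0$. Let $h$ be the function given by Lemma 1. Then $f_2=h+\frac14\|\cdot\|^2$ is strongly convex, belongs to $C^{1,\gamma}$, and satisfies (18). Since $f$ is convex, $f_1=f+f_2$ is strongly convex as well.

Start Algorithm 1 from

$$(\xi,x,y,\lambda)=\Big(\xi_N,\ x_N,\ x_N+\frac{\mu\alpha}\beta(x_N-x_{N-1}),\ 0\Big).$$

This choice of $y$ makes the optimality conditions of the first iteration equal to (12)–(13) at index $N$. Later iterations obey (12)–(13), because the initial multiplier is zero. All subproblems have unique solutions. By induction, the $k$th iterate is $(\xi_{N+k},x_{N+k},x_{N+k},0)$ for every $k\ge1$. In particular, the run is bounded. The shift by $N$ does not affect any asserted order, so we keep the indexing of (17).

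Next we check that $L_\beta$ has exponent $\theta$. After the invertible linear change of variables $d=x-y$,

$$L_\beta=f(x)+Q(d,\lambda),\qquad Q(d,\lambda)=-\langle\lambda,d\rangle+\tfrac\beta2\|d\|^2.$$

We have $\|\nabla f\|=(qf)^\theta$. Also $|Q|\le C\|\nabla Q\|^2$, because $Q$ is a nondegenerate quadratic form. Since $1/\theta\le2$, it follows that $|L_\beta|\le C\|\nabla L_\beta\|^{1/\theta}$ wherever $\|\nabla L_\beta\|\le1$. Thus every critical value is zero and (2) holds.

The second block of $x_k$ is $\rho_k\tau_k+O(\delta_k)$, and $\delta_k=o(\rho_k)$. Hence

$$f(x_k)\asymp\rho_k^q\asymp k^{1-2a}=k^{-\gamma/(2\theta-\gamma)},$$

which is (i). Moreover,

$$x_k=(\Gamma(s_k),0)+O(\rho_k).\tag{25}$$

If $\gamma>\theta$, then $a>1$, and $s_k$ increases to a finite limit $s_\infty$ with $s_\infty-s_k\asymp k^{1-a}$. By (14), $\rho_k=o(k\delta_k)=o(k^{1-a})$. Since $\Gamma$ has unit speed, (25) gives (ii) with $x^*=(\Gamma(s_\infty),0)$.

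If $\gamma\le\theta$, then $s_k\to\infty$ and $s_{k+1}-s_k\to0$. By (25), the cluster set of $\{x_k\}$ is the product of the limit set of $\Gamma$ with $\{0\}$. This set is not a single point, and it is a circle when $\gamma=\theta$. This proves (iii). □

## Appendix

**Proof of Lemma 2** It suffices to construct a curve $\Gamma(t)$, $t\ge1$, with all the required properties except that its speed lies between two positive constants. Reparametrizing by arc length, starting from $1$, is bi-Lipschitz and preserves these properties. Let $1\le t\le t'$ and $T=t'-t$.

In $\mathbb R^2=\mathbb C$, take $\Gamma(t)=(1+1/t)e^{it}$. If $T\le\pi$, then

$$|\Gamma(t')-\Gamma(t)|\ge2\sin(T/2)\ge2T/\pi.$$

If $T>\pi$, the two moduli differ by at least $\pi/(t(t+\pi))\ge ct^{-2}$. This proves the first assertion.

Given $\nu>0$, choose an integer $d>1/\nu$, and let $\operatorname{dist}_\infty$ denote distance in the maximum norm. For each integer $j\ge1$, the set of $\chi\in[0,1]^d$ with $\operatorname{dist}_\infty(j\chi,\mathbb Z^d)<c_0j^{-\nu}$ has measure at most $(2c_0j^{-\nu})^d$. For small $c_0>0$, these measures sum to less than $1$. Hence some $\chi\in[0,1]^d$ satisfies

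$$\operatorname{dist}_\infty(j\chi,\mathbb Z^d)\ge c_0j^{-\nu}\quad\text{for all }j\ge1.$$

Define

$$\Gamma(t)=\big(e^{2\pi it},e^{2\pi i\chi_1t},\dots,e^{2\pi i\chi_dt},t^{-\nu}\big)\in\mathbb R^{2d+3}.$$

We use the inequality $|e^{2\pi iv}-1|\ge4\operatorname{dist}(v,\mathbb Z)$. If $T\le1/2$, the first component gives a distance of at least $4T$. If $T>t$, the last component gives at least $(1-2^{-\nu})t^{-\nu}$. If $1/2<T\le t$, let $j\in[1,2t]$ be an integer nearest to $T$. Then

$$c_0(2t)^{-\nu}\le\operatorname{dist}_\infty(T\chi,\mathbb Z^d)+|T-j|\le\tfrac12\|\Gamma(t')-\Gamma(t)\|.$$

This proves (4). The remaining properties are immediate for both curves. □

**Proof of Proposition 2** Put $d_k=x_k-x_{k-1}$, $\sigma=\beta+\mu$ and $\sigma'=\mu\alpha<\sigma$. By (12)–(13) with $r=0$, for $k\ge2$,

$$\nabla f_2(x_k)-\nabla f_2(x_{k+1})-\sigma d_{k+1}+\sigma'd_k\in\partial f(x_{k+1}).\tag{26}$$

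Let $F_k=f(x_k)-\min f+\frac{\sigma'}2\|d_k\|^2$. Pair (26) with $d_{k+1}$, and use the convexity of $f$ and the monotonicity of $\nabla f_2$. This gives

$$F_{k+1}\le F_k-(\sigma-\sigma')\|d_{k+1}\|^2,$$

so $\sum\|d_k\|^2<\infty$.

For a minimizer $\bar x$, put

$$m_k=\tfrac12\|x_k-\bar x\|^2,\qquad V_k=B_{f_2}(\bar x,x_k)+\sigma m_k-\sigma'm_{k-1}.$$

Pair (26) with $x_{k+1}-\bar x$, and use the three-point identity and $2\langle d_k,d_{k+1}\rangle\le\|d_k\|^2+\|d_{k+1}\|^2$. This gives

$$f(x_{k+1})-\min f\le V_k-V_{k+1}+\sigma'\|d_k\|^2.\tag{27}$$

Thus $V_k$ is bounded above, and $\sigma m_k\le C+\sigma'm_{k-1}$. It follows that $\{x_k\}$ is bounded, and hence that $V_k$ is bounded below. By (27), $V_k$ converges and $\sum F_k<\infty$. Since $F_k$ is nonincreasing, $F_k=o(1/k)$.

Every cluster point of $\{x_k\}$ is therefore a minimizer. Take one as $\bar x$. Since $d_k\to0$ and $\nabla f_2$ is continuous, $V_k\to0$ along a subsequence, and hence along the whole sequence. Then $\sigma\limsup m_k\le\sigma'\limsup m_k$, so $x_k\to\bar x$. □
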